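# The inlier threshold of robust subspace recovery under noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyler's M-estimator recovers a $d$-dimensional subspace of $\mathbb R^D$ from noiseless data once the fraction of inliers exceeds $d/D$. Zhang showed that this persists under noise that is exponentially small in $D$. We show that noise moves the threshold. Consider distinguishing data with an $\alpha d/D$ fraction of points within $\varepsilon$ of a $d$-dimensional subspace from data in which no proper subspace has its proportional share of points within $\varepsilon^\theta$. For polynomially small $\varepsilon$, this problem is NP-hard if $\alpha<1/(1-\theta)$ and is solvable in polynomial time if $\alpha>1/(1-\theta)$. We also construct data that satisfy all assumptions of Zhang's stability theorem and on which exponentially small noise makes Tyler's M-estimator fail.

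*Keywords:* subspace recovery, M-estimator, stability, NP-hardness.

## 1 Introduction

Robust subspace recovery looks for a low-dimensional subspace that contains many points of a given data set. For noiseless data, Zhang [14] proved that Tyler's M-estimator finds it when the fraction of inliers is larger than $d/D$. He also proved a stability theorem with the same threshold, but its constant is exponential in $D$. The purpose of this work is to determine how much noise the threshold can tolerate, both for Tyler's M-estimator and for arbitrary efficient algorithms.

### 1.1 Notation and conventions

A data set $\mathcal X$ is a list of $N$ nonzero vectors in $\mathbb R^D$, $D\ge2$, with repetitions allowed. Inputs to algorithms are rational. We write $\bar x=x/\|x\|$, denote the orthogonal projector onto a subspace $L$ by $\Pi_L$, and put
$$N(L,\eta)=|\{x\in\mathcal X:\operatorname{dist}(\bar x,L)<\eta\}|.$$

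A nonzero subspace $L$ is *$(\alpha,\varepsilon)$-dense* if $N(L,\varepsilon)\ge\alpha\dim(L)N/D$. The data set is *$\eta$-spread* if $N(L,\eta)<\dim(L)N/D$ for every nonzero proper subspace $L$. Logarithms are natural.

### 1.2 The threshold under noise

Tyler's M-estimator [13] is the positive definite matrix $\hat\Sigma$ of trace one that minimizes
$$\frac1N\sum_{x\in\mathcal X}\log(x^T\Sigma^{-1}x)+\frac1D\log\det\Sigma.$$
The stability theorem [14, Theorem 3.1] concerns $N>2D$ points and a $d$-dimensional subspace $L_*$, under three assumptions.

* **(A1)** There are $\alpha dN/D$ inliers within $\varepsilon$ of $L_*$, where $\alpha>1$.
* **(A2)** If $\eta<\eta_0$ and a nonzero subspace $L$ has $N(L,\eta)>(\dim(L)/D-c_1)N$, then $\dim L\ge d$ and $\|\Pi_{L_*}-\Pi_{L'}\|<C_1\eta$, where $L'=\Pi_LL_*$.
* **(A3)** Few outliers lie near any proper subspace containing $L_*$. This holds trivially when there are no outliers.

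It concludes that the top $d$ eigenvectors of $\hat\Sigma$ approximate $L_*$ with error $O(\varepsilon)$. The hidden constant contains a factor $\beta_0^{D-1}$, where $\beta_0\ge\max(2,\eta_0^{-2})$.

The proof rests on a dichotomy. An $(\alpha,\varepsilon)$-dense subspace forces $\hat\Sigma$ to be badly conditioned. A large eigengap of $\hat\Sigma$, in turn, exhibits a subspace that has about its proportional share of points at a larger distance $\eta$. The argument needs $\varepsilon\le\eta^{\Omega(D)}$. To find the best relation between the two scales, we fix $\alpha>1$, $0<\theta<1$ and $\kappa>0$, and consider the following problem.

> **Gap$(\alpha,\theta,\kappa)$.** Given $\mathcal X$, $\varepsilon\le D^{-\kappa}$ and $\eta\in[\varepsilon^\theta,1]$, distinguish the case that $\mathcal X$ has an $(\alpha,\varepsilon)$-dense subspace from the case that $\mathcal X$ is $\eta$-spread.

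Our main result is a sharp threshold for this problem.

**Theorem 1.1.**

*(a) If $\alpha<1/(1-\theta)$, then Gap$(\alpha,\theta,\kappa)$ is NP-hard for every $\kappa$.*

*(b) If $\alpha>1/(1-\theta)$, then Gap$(\alpha,\theta,\kappa)$ is solvable in polynomial time for all sufficiently large $\kappa$.*

The threshold $d/D$ is therefore replaced by $d/((1-\theta)D)$. For example, suppose that a $d$-dimensional subspace has a $1.99\,d/D$ fraction of the points within $\varepsilon$. It is then NP-hard to find any proper subspace that has its proportional share within $\sqrt\varepsilon$. This is so even though such a data set is an $O(\varepsilon)$-perturbation of one that satisfies the exact recovery theorem [14, Theorem 1.1]: project the inliers onto the subspace and perturb generically.

The hardness is not tied to a special ratio of dimensions.

**Corollary 1.2.** *Fix $\theta$ and $\kappa$. For every rational $\rho\in(0,1)$ there is $\alpha>1$ such that Gap$(\alpha,\theta,\kappa)$ is NP-hard even when the dense subspace is promised to have dimension $\rho D$. Any given $\alpha<1/(1-\theta)$ has this property for all sufficiently small rational $\rho$.*

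Part (b) follows from an algorithm whose noise tolerance is polynomial for fixed $\alpha$ and does not depend on $N$.

**Theorem 1.3.** *Let $0<\delta\le1$ be rational, $\beta=\alpha-\delta>1$ and $\eta\le1$. Suppose that $\mathcal X$ has an $(\alpha,\varepsilon)$-dense subspace and*
$$\varepsilon\le\Big(\frac{\sqrt\delta\,\eta}{5D}\Big)^{\beta/(\beta-1)}.\tag{1.1}$$
*Then one can compute, in deterministic polynomial time, a nonzero proper subspace $\hat L$ with $N(\hat L,\eta)>\dim(\hat L)N/D$.*

Under (A2) with $\eta<\eta_0$, the output contains $L_*$ up to error $C_1\eta$. As $\delta\to0$, the exponent in (1.1) tends to $\alpha/(\alpha-1)$. By Theorem 1.1(a), no smaller exponent is possible unless P = NP. In particular, no fixed exponent works for all $\alpha>1$.

The instances in Theorem 1.1(a) need not satisfy (A2) and (A3). That theorem limits the step of finding a dense subspace, which comes before those assumptions identify it with $L_*$. For Tyler's M-estimator itself, we prove a lower bound under all three assumptions.

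**Theorem 1.4.** *Let $d\ge36$ be a multiple of $4$, $D>d$, $0<b\le1/4$ and $\varepsilon=4(2b)^{d/4-1}$. There is a data set with no outliers that satisfies (A1)–(A3) with*
$$\alpha=D/d,\qquad c_1=\frac1{10D^2},\qquad C_1=10D^3,\qquad \eta_0=\frac b{10D^3}.$$
*Its estimator $\hat\Sigma$ exists and is unique, and the span $\hat L$ of the top $d$ eigenvectors satisfies $\|\Pi_{\hat L}-\Pi_{L_*}\|=1$.*

With $D=2d$ and $b=1/4$, all parameters of the assumptions are polynomial, yet noise of size $2^{3-D/8}$ destroys recovery. Taking $b$ smaller shows that the factor $\beta_0^{\Theta(D)}$ in [14] has the correct form. The example has exponentially many points, which is allowed because the constant in [14] is uniform in $N$.

### 1.3 Previous works

The lower bounds for inlier fractions that we know of concern noiseless data below the threshold. Khachiyan [9] proved NP-hardness for hyperplanes, and Hardt and Moitra [7] proved small set expansion hardness below $d/D$. Above $d/D$, the latter authors give polynomial-time algorithms, including a stable one under a separation condition on determinants. Lerman and Zhang [10] recently extended exact recovery by Tyler's M-estimator to the boundary case. Theorem 1.1(a) gives NP-hardness at any constant multiple of $d/D$, once $\theta$ is close enough to $1$.

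Spreadness with a margin is the "deepness" condition of Artstein-Avidan, Kaplan and Sharir [3]. They use it to give an exponential upper bound on the weights of a radial isotropic transformation. Our negative instances have a constant margin, so this condition is NP-hard to test even with a large gap between the two scales.

The closest algorithmic work is that of Gao, Shan, Srinivas and Vijayaraghavan [5]. For worst-case data with few outliers, they find a subspace at the cost of raising the noise level to a power and losing constant factors in the codimension and the number of outliers. Their hardness results assume the small set expansion hypothesis and build on the reduction in [7]. We determine the optimal power for the dense subspace problem, assuming only P ≠ NP.

Several of our tools are borrowed. Submodular minimization was applied to this problem in [7], with the rank function where we use a log-determinant. The tuple construction in Lemma 3.1 is a simple form of Moshkovitz's fortification [11]. The example in Theorem 1.4 resembles the chain examples of badly conditioned matrix scalings; see [8].

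### 1.4 Structure of this paper

Section 2 collects the known results that we use. Section 3 proves the three theorems, and Section 4 lists open questions. Two auxiliary lemmas and Corollary 1.2 are proved in the Appendix.

## 2 Preliminaries

### 2.1 Label Cover

An instance consists of a biregular bipartite graph $(U,U',E)$, alphabets $A,B$, and a map $\varphi_e:A\to B$ for each edge. A labeling assigns elements of $A$ to $U$ and elements of $B$ to $U'$. It satisfies $e=(u,u')$ if $\varphi_e$ sends the label of $u$ to the label of $u'$.

**Theorem 2.1** ([2, 12]; see [4] for regularity). *For every $s>0$ there are alphabets with $|B|\le|A|$ and a polynomial-time reduction from 3SAT to Label Cover with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $s$ fraction of the edges.*

### 2.2 Other tools

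We use three further published facts.

* A rational-valued submodular set function can be minimized in polynomial time [6].
* A list of polynomially many vectors in $\{\pm1\}^D$ with 4-wise independent uniform coordinates can be constructed in polynomial time [1].
* If every nonzero proper subspace $L$ contains fewer than $\dim(L)N/D$ points, then $\hat\Sigma$ exists and is unique [14, Theorem 1.2].

The first-order condition for $\hat\Sigma$ is
$$\frac1N\sum_{x\in\mathcal X}y_xy_x^T=\frac1DI,\qquad y_x=\frac{\hat\Sigma^{-1/2}x}{\|\hat\Sigma^{-1/2}x\|}.\tag{2.1}$$

We also need an elementary bound on dimension.

**Lemma 2.2.** *Suppose that $r$ vectors in $\mathbb R^D$ lie at distance less than $1/\sqrt D$ from $L$, and that their restrictions to some $r$ coordinates form the identity matrix. Then $r\le\dim L$.*

*Proof.* Let $L'\subset\mathbb R^r$ be the projection of $L$ onto these coordinates. Then $r-\dim L'=\sum_i\operatorname{dist}(e_i,L')^2<1$. ∎

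## 3 The proof of main results

### 3.1 Proof of Theorem 1.1(a)

The reduction has a combinatorial part and an algebraic part. The first is a graph whose left vertices are grouped into fibres, such that choosing one vertex from each fibre is profitable only if the formula is satisfiable. We stack $k$ levels of this graph, and let $J$ be the nilpotent map that sends each vertex to its fibre one level down.

The second part is a polynomial $q$ of degree $j$ that approximately divides $z^k-a^k$, where $a$ is small. On a Jordan chain of length $k$, the matrix $q(J)$ shrinks $j$ directions to size $a^k$. On $\ker J$, it is multiplication by the much larger number $a^j$. These will be the scales $\varepsilon$ and $\eta$.

We write $e(P',R')$ for the number of edges between two vertex sets. The following lemma is proved in Section 5.1.

**Lemma 3.1.** *Let $t\ge2$ be an integer and $\gamma=1/t$. From a 3SAT formula one can construct in polynomial time a bipartite multigraph $H$ on $P\sqcup R$ and a surjection $\pi:P\to Q$. Every vertex of $P$ has the same degree $\Delta$, the fibres of $\pi$ have a common size depending only on $t$, $|Q|$ is a multiple of $t$, and $|R|\le\gamma|P|$. Moreover:*

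*(i) If the formula is satisfiable, some $P_*\subset P$ is mapped bijectively onto $Q$ and has at most $\gamma|Q|$ neighbours.*

*(ii) Otherwise, for all $P'\subset P$ and $R'\subset R$,*
$$e(P',R')\le\Delta\big(|P'|-|\pi(P')|+|R'|+\gamma|P'|\big).\tag{3.1}$$

The next lemma turns this graph into a data set.

**Lemma 3.2.** *Fix integers $2\le j<k$ with $j$ even, and $\gamma=1/t$ with $t>32k$. There is a constant $C\ge4$ with the following property. From a 3SAT formula and a rational $a\in(0,1)$, one can construct in polynomial time a data set, whose dimension $D$ does not depend on $a$, such that:*

*(i) If the formula is satisfiable, there is a $\big(\frac{k}{k-j+k\gamma},\,Ca^k\big)$-dense subspace.*

*(ii) Otherwise, $N\big(L,\frac{a^j}{CD}\big)\le(1+4k\gamma)\dim(L)N/D$ for every subspace $L$.*

*Proof.* Constants in $O(\cdot)$ depend only on $k$ and $t$.

**The graph.** Take $H$ from Lemma 3.1. Define
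$$P_i=P^i\times Q^{k-i}\quad(0\le i\le k),\qquad R_i=P^{i-1}\times R\times Q^{k-i}\quad(1\le i\le k).$$
Join $P_i$ to $R_i$ by disjoint copies of $H$ acting in the $i$-th coordinate, one copy for each value of the other coordinates. This gives a graph on
$$\hat P=\bigsqcup_{i=1}^kP_i\qquad\text{and}\qquad\hat R=\bigsqcup_{i=1}^kR_i.$$
Let $\hat\pi:P_i\to P_{i-1}$ apply $\pi$ in the $i$-th coordinate. Different copies of $H$ have disjoint images under $\hat\pi$. Hence (3.1), when it holds for $H$, holds for the new graph with $\hat\pi$ in place of $\pi$.

Define $J$ on $\mathbb R^{\hat P}$ by $Je_v=e_{\hat\pi(v)}$ for $v\in P_i$ with $i\ge2$, and $Je_v=0$ for $v\in P_1$. Then $J^k=0$, and each $J^le_v$ is a basis vector or zero.

**The points.** Put
$$q_0(z)=\prod_{l=1}^{j/2}\big(z^2-2a\cos(2\pi l/k)\,z+a^2\big).$$
Its roots are distinct roots of $z^k-a^k$. Therefore
$$z^k-a^k=q_0(z)p(z),\tag{3.2}$$
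where $p$ is real and monic of degree $k-j$. Both factors have coefficients $O(1)$. Let $q$ be a rational polynomial of degree $j$ whose coefficients are within $a^k$ of those of $q_0$, with $q(0)=q_0(0)=a^j$.

For each edge $(v,w)$ and each $h\in\{1,\dots,t\}$, include the point
$$x=q(J)e_v+he_w\in\mathbb R^{\hat P}\oplus\mathbb R^{\hat R}.$$
These points satisfy $1\le\|x\|=O(1)$. With $K=t\Delta$, we have $N=K|\hat P|$ and $D=|\hat P|+|\hat R|$, so
$$K/(1+\gamma)\le N/D\le K.\tag{3.3}$$

**The satisfiable case.** Let $n=|Q|^k$ and $\hat P_*=\bigsqcup_{i=1}^k(P_*^i\times Q^{k-i})$. This set has $kn$ vertices and at most $k\gamma n$ neighbours. Its basis vectors are exactly the $J^le_v$ with $v\in P_*^k$ and $0\le l<k$.

Let $L_*$ be a subspace of dimension $d_0=(k-j+k\gamma)n$ that contains $e_w$ for all these neighbours $w$, together with
$$q_0(J)J^le_v\qquad(v\in P_*^k,\ 0\le l<k-j).$$
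For any $l<k$, write $z^l=p(z)f(z)+g(z)$ with $\deg g<k-j$. The coefficients of $f$ are $O(1)$. By (3.2) and $J^k=0$,
$$q_0(J)J^le_v=q_0(J)g(J)e_v-a^kf(J)e_v.$$
The first term on the right belongs to $L_*$, and the second has norm $O(a^k)$. Replacing $q_0$ by $q$ adds another $O(a^k)$. Thus all $Kkn$ points on edges at $\hat P_*$ are within $O(a^k)$ of $L_*$, also after normalization. Together with (3.3), this proves (i).

**The unsatisfiable case.** Let $\dim L=m$ and $\eta=a^j/(CD)$. Let $S$ consist of the points counted by $N(L,\eta)$. Before normalization, they are within $O(\eta)$ of $L$.

Let $P'$ and $R'$ be the sets of left and right endpoints of edges carrying at least two points of $S$. Subtracting two points on such an edge $(v,w)$ shows that $e_w$ is within $O(\eta)$ of $L$. The same then holds for $q(J)e_v$.

Choose a representative in each nonempty fibre of $\hat\pi$ restricted to $P'$. If $v_0$ represents $v\ne v_0$, then $J(e_v-e_{v_0})=0$, so
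$$q(J)e_v-q(J)e_{v_0}=a^j(e_v-e_{v_0}).$$
Hence all these differences $e_v-e_{v_0}$, and all $e_w$ with $w\in R'$, are within $O(\eta/a^j)$ of $L$. This is less than $1/\sqrt D$ when $C$ is large. On the coordinates given by the non-representatives and $R'$, these vectors form the identity matrix. Lemma 2.2 gives
$$|P'|-|\hat\pi(P')|+|R'|\le m.\tag{3.4}$$

Next, let $P''\supset P'$ be the set of left endpoints of edges carrying at least one point of $S$. Fix a level $i$, and choose one such point $x$ for each $v\in P''\cap P_i$. The restriction of $a^{-j}x$ to $P_i$ is $e_v$. Lemma 2.2 gives $|P''\cap P_i|\le m$, so $|P''|\le km$.

Count separately the edges carrying several points of $S$ and those carrying exactly one. By (3.1) and (3.4),
$$|S|\le t\,e(P',R')+\Delta|P''|\le t\Delta(m+\gamma km)+\Delta km=(1+2k\gamma)Km.$$
Now (ii) follows from (3.3), since $(1+2k\gamma)(1+\gamma)\le1+4k\gamma$. ∎

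It remains to remove the slack in (ii). The following lemma is proved in Section 5.2.

**Lemma 3.3.** *Let $D\ge20$ and $D\eta^2\le1/10$, and fix a rational $\xi\in(0,1/8)$. In polynomial time, one can replicate a data set and add points so that the old points form a $1-8\xi$ fraction and the following holds. If the old data satisfy $N(L,\eta)\le(1+\xi)\dim(L)N/D$ for all $L$, then the new data satisfy*
$$N(L,\eta)\le(1-\xi)\dim(L)N/D$$
*for all nonzero proper $L$.*

*Proof of Theorem 1.1(a).* Since $\alpha<1/(1-\theta)$, there are integers $j,k$, with $j$ even, such that
$$1-1/\alpha<j/k<\theta.$$
Choose $t>32k$ so large that
$$(1-32k\gamma)\,\frac{k}{k-j+k\gamma}\ge\alpha.$$
Apply Lemma 3.2, and then Lemma 3.3 with $\xi=4k\gamma$. Set $\varepsilon=Ca^k$ and $\eta=a^j/(CD)$, taking $C$ to be an integer. The hypotheses of Lemma 3.3 hold because $D\ge t$ and $C\ge4$.

A satisfiable formula yields an $(\alpha,\varepsilon)$-dense subspace, and an unsatisfiable formula yields $\eta$-spread data. Finally, take $a=D^{-\lambda}$ for a large constant integer $\lambda$. Since $k\theta>j$, this ensures both $\varepsilon\le D^{-\kappa}$ and $\varepsilon^\theta\le\eta$. ∎

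### 3.2 Proof of Theorems 1.3 and 1.1(b)

For a sublist $S$ of $\mathcal X$, define
$$A_S=\frac1{N\varepsilon^2}\sum_{x\in S}\bar x\bar x^T,\qquad \tau=\frac{\delta\eta^2}{D^2\varepsilon^2},\qquad G(S)=\log\det(I+A_S)-\frac{D|S|}N\log\tau.$$
Since $2\log5>3$, condition (1.1) gives
$$\beta\log\tau>2\log(1/\varepsilon)+3.\tag{3.5}$$
In particular, $\tau>1$.

**Minimizing $G$.** Adding a point $x$ to $S$ increases the log-determinant by
$$\log\Big(1+\frac{\bar x^T(I+A_S)^{-1}\bar x}{N\varepsilon^2}\Big).$$
This decreases as $S$ grows, so $G$ is submodular.

To obtain rational values, approximate $G(S)$ within $\nu=1/(3N^2)$ and add $2\nu|S|(N-|S|)$. The approximation changes each second difference by at most $4\nu$, and the added term decreases it by $4\nu$. The result is therefore still submodular. Minimizing it gives, in polynomial time, a sublist $\hat S$ with $G(\hat S)\le\min G+1$.

Let $S_*$ consist of the points within $\varepsilon$ of an $(\alpha,\varepsilon)$-dense subspace $L_*$ of dimension $d$. The compression of $A_{S_*}$ to $L_*$ has norm at most $\varepsilon^{-2}$. Its compression to $L_*^\perp$ has trace at most $1$. By Fischer's determinant inequality,
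$$G(S_*)\le d\log(1+\varepsilon^{-2})+1-\alpha d\log\tau.$$
By (3.5), the right side is less than $d(\log2-3-\delta\log\tau)+1$, which is less than $-\delta\log\tau-1$. Hence
$$G(\hat S)<-\delta\log\tau.\tag{3.6}$$

**Extracting the subspace.** Start with $B=A_{\hat S}$. While some diagonal entry satisfies $B_{ii}\ge\tau$, record the column $Be_i$ and replace $B$ by $B-Be_ie_i^TB/B_{ii}$. This is pivoted Cholesky elimination in rational arithmetic. Suppose that it stops after $m$ steps, and let $\hat L$ be the span of the recorded columns, so that $\dim\hat L=m$.

The product of the pivots is a principal minor of $A_{\hat S}$, so $\det(I+A_{\hat S})\ge\tau^m$. By (3.6),
$$|\hat S|>(m+\delta)N/D.$$
The final $B$ is positive semidefinite with trace less than $D\tau$, and $A_{\hat S}-B$ has range $\hat L$. Therefore
$$\sum_{x\in\hat S}\operatorname{dist}(\bar x,\hat L)^2\le N\varepsilon^2\operatorname{tr}B<\eta^2\delta N/D.$$
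Fewer than $\delta N/D$ points of $\hat S$ can be at distance $\eta$ or more from $\hat L$. Thus $N(\hat L,\eta)>mN/D$, which also forces $0<m<D$. This proves Theorem 1.3.

For Theorem 1.1(b), choose $\delta$ with $\beta(1-\theta)>1$, that is, $\theta\beta/(\beta-1)<1$. For large $\kappa$, the conditions $\eta\ge\varepsilon^\theta$ and $\varepsilon\le D^{-\kappa}$ imply (1.1). Run the algorithm and check whether $N(\hat L,\eta)>\dim(\hat L)N/D$. This check cannot succeed on $\eta$-spread data. ∎

### 3.3 Proof of Theorem 1.4

Number the coordinates $0,\dots,D-1$, and let $L_*=\operatorname{span}(e_1,\dots,e_d)$. Put
$$\zeta=\frac1{5D},\qquad \omega=\frac{1-\zeta}D,\qquad M=5D^2.$$
We specify points with rational weights of total one. The weights are realized by repetition, and the points are then normalized.

1. For $1\le i\le4$, take $e_i\pm\varepsilon e_0$, each with weight $\omega/4$.
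2. For $1\le i\le d-4$, take $e_i\pm be_{i+4}$, each with weight $\omega/2$.
3. Spread the remaining weight equally over the grid of points
$$\sum_{i=1}^dg_ie_i+\frac{\varepsilon}{MD}\sum_{i\notin\{1,\dots,d\}}g_ie_i,\qquad g_i\in\{\pm1,\dots,\pm M\}.$$

Every normalized point is within $\varepsilon$ of $L_*$, so (A1) and (A3) hold. Since $d\ge36$ and $b\le1/4$, we also have $\varepsilon\le b/(2\sqrt d)$.

**Verification of (A2).** Let $\dim L=m\ge1$ and $\eta<\eta_0$. Replace each pair of type 1 by the vector $e_i$ with weight $\omega/2$. Split the vectors of types 1 and 2 into two families. The first contains $e_1,\dots,e_4$ and the type 2 vectors with $\lceil i/4\rceil$ even. The second contains the remaining type 2 vectors.

Within a family, different values of $i$ have disjoint supports. Each family therefore has at most $d$ vectors and smallest singular value at least $b$.

A point counted by $N(L,\eta)$ puts its corresponding vector within $2\eta+\varepsilon<b/\sqrt d$ of $L$. At most $m$ vectors of one family can be this close. Otherwise their span would contain a unit vector $u\perp L$, and expanding $u$ in these vectors would give $\|u\|^2<1$. So the points of types 1 and 2 counted by $N(L,\eta)$ have total weight at most $m\omega$.

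Now suppose that $\|\Pi_{L^\perp}\Pi_{L_*}\|\ge C_1\eta$. Some unit vector $u\perp L$ then has a coordinate $1\le i\le d$ with
$$|u_i|\ge C_1\eta/\sqrt d\ge2M\sqrt D\,\eta.$$
Grid points have norm at most $M\sqrt D$. With the other coordinates fixed, at most one of the $2M$ values of $g_i$ gives $|\langle u,x\rangle|<\eta\|x\|$. Consequently,
$$\frac{N(L,\eta)}N\le m\omega+\frac1{2M}\le\frac mD-c_1.\tag{3.7}$$

Any $L$ that violates (3.7) thus has $\|\Pi_{L^\perp}\Pi_{L_*}\|<C_1\eta<1$. For such $L$, the subspace $L'=\Pi_LL_*$ has dimension $d$, and $\|\Pi_{L_*}-\Pi_{L'}\|=\|\Pi_{L^\perp}\Pi_{L_*}\|$. This proves (A2).

**The estimator.** A proper subspace contains at most a $1/(2M)$ fraction of the grid. By the bound $m\omega$ above, a nonzero proper subspace of dimension $m$ contains less than an $m/D$ fraction of all points. Hence $\hat\Sigma$ exists and is unique.

Changing the sign of a coordinate preserves the data up to the signs of individual points. By uniqueness, $\hat\Sigma=\operatorname{diag}(\sigma_0^2,\dots,\sigma_{D-1}^2)$.

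Say that a point $x$ of weight $w$ *contributes* $Dw\,(y_x)_i^2$ to coordinate $i$. By (2.1), each coordinate receives a total of $1$. A pair of type 1 contributes $(1-\zeta)/2$ in all, and a pair of type 2 contributes $1-\zeta$.

One of the four pairs of type 1, say the $i$-th, contributes at most $1/4$ to coordinate $0$. Its contribution $f_0$ to coordinate $i$ is then at least $1/4-\zeta$.

For $1\le l<d/4$, let $f_l$ be the contribution of the pair $e_{i+4l-4}\pm be_{i+4l}$ to coordinate $i+4l$. This pair contributes at most $1-f_{l-1}$ to its other coordinate, so $f_l\ge f_{l-1}-\zeta$. Therefore
$$f_l\ge\frac14-\frac{d\zeta}4\ge\frac15\qquad(0\le l<d/4).$$
Taking the ratio of the two contributions of each pair gives
$$\frac{\varepsilon^2\sigma_i^2}{\sigma_0^2}\le\frac54,\qquad \frac{b^2\sigma_{i+4l-4}^2}{\sigma_{i+4l}^2}\ge\frac14\quad(1\le l<d/4).$$
It follows that
$$\sigma_{i+d-4}\le(2b)^{d/4-1}\sigma_i=\varepsilon\sigma_i/4<\sigma_0.$$
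For any choice of top $d$ eigenvectors, either $e_0\in\hat L$ or $e_{i+d-4}\perp\hat L$. In both cases $\|\Pi_{\hat L}-\Pi_{L_*}\|=1$. ∎

## 4 Discussion

Finding a dense subspace at inlier fraction $\alpha d/D$ requires noise below roughly $\eta^{\alpha/(\alpha-1)}$ unless P = NP, and this exponent can be approached in polynomial time. Under the assumptions of [14], the top $d$ eigenvectors of Tyler's M-estimator can require exponentially small noise.

Three questions remain open. We have not treated the boundary $\alpha=1/(1-\theta)$. When $d/D$ is a large constant, Corollary 1.2 shows that the threshold moves but does not locate it. Finally, we do not know whether the hardness persists when (A2) is added as a promise.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

Take an instance from Theorem 2.1 with $s=1/(16t^7)$, and set $r=4t^3$. Writing $[n]=\{1,\dots,n\}$, define
$$Q=U^r\times[t|U'|],\qquad Q'=U'\times[|U|^r].$$
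Then $|Q|=t|Q'|$. Elements of $Q$ take labels in $A^r$, and elements of $Q'$ take labels in $B$.

For each $(u_1,\dots,u_r,c)\in Q$, each $i\in[r]$, each edge $e=(u_i,u')$ and each $c'\in[|U|^r]$, create a constraint joining $(u_1,\dots,u_r,c)$ to $(u',c')$. Its map is $(a_1,\dots,a_r)\mapsto\varphi_e(a_i)$. Every element of $Q$ lies in the same number $\Delta$ of constraints. Each endpoint of a uniformly random constraint is uniformly distributed.

Put $P=Q\times A^r$ and $R=Q'\times B$, and let $\pi$ forget the label. For each constraint and each label of its left endpoint, join the corresponding vertex of $P$ to the vertex of $R$ given by the constraint's map. This defines $H$, and $|R|\le\gamma|P|$.

A satisfying labeling induces labels on $Q$ and $Q'$ that satisfy every constraint. The chosen vertices of $P$ then have at most $|Q'|=\gamma|Q|$ neighbours, which proves (i).

For (ii) we use two facts.

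*Soundness.* Every labeling of $Q$ and $Q'$ satisfies at most an $s$ fraction of the constraints. Indeed, conditioning on $i$, $c$, $c'$ and all $u_l$ with $l\ne i$ leaves a labeling of the original instance and a uniformly random edge.

*Mixing.* The fraction of constraints between subsets of $Q$ and $Q'$ of densities $\mu$ and $\nu$ is at most
$$\mu\nu+\sqrt{\mu\nu/r}.\tag{5.1}$$
Indeed, the fraction of constraints at $(u_1,\dots,u_r,c)$ that end in the second subset equals $\frac1r\sum_ig(u_i)$, for a function $g:U\to[0,1]$ of mean $\nu$. This average has variance at most $\nu/r$, and the Cauchy–Schwarz inequality gives (5.1).

Deleting a vertex from $P'$ removes at most $\Delta$ edges. It therefore suffices to prove (3.1) when $\pi$ is injective on $P'$. If $|R'|\ge|P'|$, the inequality is trivial. Assume $|R'|<|P'|$, and put $\mu=|P'|/|Q|$. We show that $e(P',R')/(\Delta|Q|)\le\gamma\mu$.

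Suppose first that $\mu\le\gamma^2/2$. The elements of $Q'$ that have a label in $R'$ have density at most $t\mu$. By (5.1),
$$\frac{e(P',R')}{\Delta|Q|}\le\mu\big(t\mu+\sqrt{t/r}\big)\le\gamma\mu.$$

Suppose now that $\mu>\gamma^2/2$, and put $\ell=4t^4$. At most a $t/\ell$ fraction of $Q'$ has more than $\ell$ labels in $R'$. The labels of the other elements are covered by $\ell$ labelings of $Q'$. Extend $P'$ arbitrarily to a labeling of $Q$ and apply soundness to each of them. This gives
$$\frac{e(P',R')}{\Delta|Q|}\le\frac t\ell+\ell s=\frac{\gamma^3}2<\gamma\mu.\qquad∎$$

### 5.2 Proof of Lemma 3.3

Let $g$ be uniform on a 4-wise independent list of sign vectors. Let $0<m=\dim L<D$, $r=D-m$, $\Pi=\Pi_{L^\perp}$ and $W=g^T\Pi g$. Then $\mathbb EW=r$ and
$$\operatorname{Var}W=2\Big(r-\sum_i\Pi_{ii}^2\Big)\le\frac{2rm}D.$$
If $\operatorname{dist}(\bar g,L)<\eta$, then $W<D\eta^2\le r/10$. By Cantelli's inequality, this event has probability at most
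$$\frac{2m/D}{2m/D+0.81r}=\frac mD\cdot\frac2{2+r(0.81-2/D)}\le\frac{3m}{4D}.$$

Replicate both lists so that the sign vectors form an $8\xi$ fraction of the data. The fraction of points within $\eta$ of $L$ is then at most
$$\big((1-8\xi)(1+\xi)+6\xi\big)\frac mD\le(1-\xi)\frac mD.\qquad∎$$

### 5.3 Proof of Corollary 1.2

Start from the instances of Theorem 1.1(a), for some $\alpha_0\in(1,1/(1-\theta))$, in dimension $D_0$. The dense subspace has the known dimension $d_0=(k-j+k\gamma)|Q|^k$. Since the fibres of $\pi$ have constant size, $d_0\ge cD_0$ for a constant $c>0$. Replicate the data so that the number of points is $KD_0$ for an integer $K$.

Let $D$ be the least integer such that $d=\rho D$ is an integer, $d\ge d_0$ and $D-d\ge D_0-d_0$. Then $D=O(D_0)$. Add $D-D_0$ coordinates, with $K$ copies of each new basis vector.

In the satisfiable case, adjoin $d-d_0$ of the new basis vectors to $L_*$. The resulting subspace has dimension $d$ and is $(\alpha_1,\varepsilon)$-dense, where
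$$\alpha_1=1+(\alpha_0-1)d_0/d.$$
This is bounded away from $1$. If $\rho\le c$, then $d=d_0+O(1)$, so $\alpha_1$ tends to $\alpha_0$ as the formula grows.

In the unsatisfiable case, put $\eta'=\eta/(3D)$. Suppose that $h$ new basis vectors, spanning $Z$, lie within $\eta'$ of an $m$-dimensional subspace $L$. Then
$$\|z-\Pi_Lz\|\le\sqrt D\,\eta'\|z\|\qquad(z\in Z).$$
So we may write $L$ as an orthogonal sum $\Pi_LZ\oplus L_1$ with $\dim L_1=m-h$. Every unit vector in $\Pi_LZ$ has a component of norm at most $2\sqrt D\,\eta'$ in the old coordinates.

An old point within $\eta'$ of $L$ is therefore within $(1+2\sqrt D)\eta'\le\eta$ of the projection of $L_1$ onto the old coordinates. By spreadness there are at most $K(m-h)$ such points. Hence
$$N(L,\eta')\le Km=mN/D.$$

Apply Lemma 3.3 with a sufficiently small constant $\xi$. The unsatisfiable instances become $\eta'$-spread, and $\alpha_1$ is multiplied by $1-8\xi$. Increasing $\lambda$ in $a=D_0^{-\lambda}$ ensures $\varepsilon\le D^{-\kappa}$ and $\varepsilon^\theta\le\eta'$. This proves the first assertion. For the second, choose $\alpha_0>\alpha$ and $\rho\le c$. ∎
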